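# Strongly Truthful Bayesian Truth Serums for Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Truth Serum (BTS) asks each agent for an answer and for a forecast of the other agents' answers. With infinitely many homogeneous agents it is **strongly truthful**: truth-telling is a strict equilibrium, and it pays more in total than every equilibrium that is not a relabeling of it. Known mechanisms for finitely many agents either prove this only against symmetric equilibria, or ask for forecasts conditioned on another agent's signal.

We show that answers and ordinary forecasts are enough. Our main mechanism is strongly truthful for **three or more heterogeneous agents**. It runs in one round, knows nothing about the prior, and makes bounded, continuous payments. A variant handles continuous signals. The number three is optimal: for two heterogeneous agents, no mechanism with these reports makes truth-telling a strict equilibrium.

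For homogeneous agents, one forecast each suffices. In the original setting of BTS we give an **anonymous** strongly truthful mechanism for four or more agents. With assigned roles, we make **every individual agent** strictly prefer truth-telling to every equilibrium other than a common relabeling. These results answer a question of Kong and Schoenebeck.

**Keywords:** Peer prediction · Bayesian Truth Serum · Equilibrium selection.

## 1 Introduction

Peer prediction pays people for answers that nobody can check. Suppose an editor asks a theorist, an experimentalist and a practitioner whether a paper should be accepted. Their opinions are correlated, and they understand one another's tastes, but the editor does not. Prelec [9] proposed that the editor ask two things: *what do you think, and what do you expect the others to say?*

Prelec's Bayesian Truth Serum turns these two questions into payments under which honesty is the best-paid equilibrium. The guarantee requires an infinite population of statistically identical agents. We ask whether the same two questions can give the same guarantee to a small group, and whether its members may differ. We look for the following properties.

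**Strongly Truthful.** Truth-telling is a strict Bayesian Nash equilibrium. Every other equilibrium, including mixed and asymmetric ones, pays strictly less in total, unless it merely relabels the signals.

**Answers and Forecasts Only.** Each agent reports her signal and her current beliefs about individual peers. All reports are simultaneous. Nobody describes a joint distribution, or says what she would believe after learning another agent's signal.

**Detail-Free.** The payments do not depend on the prior.

**Few and Heterogeneous Agents.** A constant number of agents suffices. Their signals need not be identically distributed or conditionally independent.

### 1.1 Related Work

| | # agents | Answers and forecasts only | Heterogeneous | Equilibria that truth-telling beats, up to relabeling |
|---|---|---|---|---|
| BTS [9] | ∞ | ✓ | | all |
| Robust BTS [15] | 3 | ✓ | | no guarantee |
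| Disagreement [4] | 6 | ✓ | | symmetric ones |
| Knowledge-Free Peer Prediction [16] | 3 | | ✓ | no guarantee |
| Differential Peer Prediction [13] | 3 | | ✓ | all |
| **Mechanism 1** | 3 | ✓ | ✓ | all |
| **Mechanism 2** (anonymous) | 4 | ✓ | | all |
| **Mechanism 3** | 4 | ✓ | | all, for each agent |

**Single Task Setting.** Miller et al. [8] introduced peer prediction with a known prior. After BTS, several mechanisms made truth-telling an equilibrium for small homogeneous groups with an unknown prior [1, 10, 11, 15]. They do not make it the best-paid equilibrium.

Kong and Schoenebeck [4] asked whether a mechanism can pay the relabelings of truth-telling strictly more than all other equilibria (Sect. 2.4 of the arXiv version). They call this property *quasi-focal*. Their Disagreement Mechanism achieves it against symmetric equilibria. Against asymmetric equilibria it does so approximately, with an error that vanishes as the population grows.

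Our starting point is the Differential Peer Prediction (DPP) of Schoenebeck and Yu [13], which is strongly truthful for three heterogeneous agents. Like the mechanism of Zhang and Chen [16], it leaves the format of BTS: an expert predicts one agent's report given another agent's real or hypothetical report. Schoenebeck and Yu close by asking when the guarantee of BTS survives for finite or heterogeneous populations. We study that question for the reports of BTS, allowing new payments.

DPP needs only one item from each agent, so its reports are shorter than ours. It also assumes second order stochastic relevance, where we assume pairwise relevance. Neither condition implies the other.

**Continuous Single Task Setting.** Radanovic and Faltings [11] and Kong et al. [6] treat continuous signals for homogeneous agents, the latter in Gaussian models. DPP allows general signal spaces, but then takes two rounds.

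**Multi-task Setting.** With many similar questions, strong guarantees are available without forecasts [2, 3, 5, 14]. These mechanisms compare reports across questions and do not apply here.

### 1.2 Our Contributions

- We give a strongly truthful mechanism for every $n\ge3$ heterogeneous agents that uses only answers and forecasts (Theorem 1). To our knowledge, even strict truthfulness was not known for heterogeneous agents with these reports.
- We show that two heterogeneous agents do not suffice (Theorem 2).
- In the setting of BTS, we give an anonymous quasi-focal mechanism for every $n\geq4$ (Theorem 3).
- For all symmetric priors, we give a quasi-focal mechanism for every $n\ge 3$, which answers the question of [4]. For $n\ge4$ the strict preference for truth-telling holds agent by agent (Theorem 4).
- We extend the three-agent mechanism to general signal spaces in a single round (Theorem 5, Appendix E).

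### 1.3 Summary of Our Techniques

**Cycle Tests.** Homogeneous agents with the same signal hold the same belief, so a lie can be detected by comparing their forecasts [4, 11]. Heterogeneous agents offer no such comparison. We multiply forecasts around a triangle of agents in both directions. Under truth-telling the two products agree on every realization. Such cycle equations are a known test for a common prior [12], akin to Kolmogorov's criterion for reversibility. We use them to detect false answers.

**Information Monotonicity.** As in [4, 5, 13], the total payment is a quantity that garbling can only decrease. As in [4], we reward disagreement between forecasts and make the forecast scores zero-sum. In Mechanisms 1 and 3 the two compared forecasts concern the *same* agent. Both then pass through the same garbling, even in an asymmetric equilibrium.

**Charging for Distortion.** Away from truth-telling, agents bend their forecasts to pass the consistency test, and information monotonicity no longer applies. We charge the forecasters the *square* of the inconsistency, so that they bend by an amount at most linear in it. We charge another agent its *absolute value*, which takes back whatever the bending adds to the total payment. This bounds the welfare of every equilibrium without characterizing the equilibria.

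## 2 Preliminaries

### 2.1 Peer Prediction Mechanisms

There are $n$ agents. Agent $i$ observes a signal $X_i$ in a finite set $\mathcal X_i$ with at least two elements. The signals have a common prior $P$, known to the agents but not to the mechanism. We write $P_{j|i}(\cdot\mid x)$ for the law of $X_j$ given $X_i=x$.

**Definition 1.** *A prior is **pairwise relevant** if, for all $i\neq j$, the law of $(X_i,X_j)$ has full support and the map $x\mapsto P_{j|i}(\cdot\mid x)$ is injective.*

In an *answer–forecast mechanism* the agents report simultaneously. Agent $i$'s report $R_i$ consists of an answer $y_i\in\mathcal X_i$ and, for certain peers $j$, a distribution $p_{ij}$ on $\mathcal X_j$. The truthful report at signal $x$ is $y_i=x$ and $p_{ij}=P_{j|i}(\cdot\mid x)$. Her payment $U_i$ is a function of all the reports.

A strategy maps a signal to a random report, using private randomness. In an *equilibrium*, each agent's report almost surely maximizes her expected payment given her signal. Terms of $U_i$ that do not involve $R_i$ are ignored in this maximization. The *welfare* of a profile is $\mathbb E\sum_iU_i$.

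Let $Y_i$ be agent $i$'s random answer, and let $\theta_i(y\mid x)=\Pr[Y_i=y\mid X_i=x]$. We write $\theta_ip$ for the image of a distribution $p$ under this channel. Two signals *share an answer* if both produce it with positive probability. If no two distinct signals share an answer, then by counting $\theta_i$ is a permutation.

Agent $i$'s actual belief about $Y_j$ is
$$p^*_{ij}=\theta_jP_{j|i}(\cdot\mid X_i).$$
Her forecast is *honest* if $p_{ij}=p^*_{ij}$. In a *permutation profile*, every $\theta_i$ is a permutation and every forecast is honest. Detail-free mechanisms cannot rank truth-telling strictly above such profiles [4].

**Definition 2.** *A mechanism is **truthful** at $P$ if, when the others are truthful, each agent's truthful report is her unique best response at every signal. It is **strongly truthful** at $P$ if, in addition, every equilibrium that is not a permutation profile has strictly lower welfare than truth-telling.*

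### 2.2 Proper Scoring Rules

We use the quadratic scoring rule $\mathrm{QSR}[y,p]=2p(y)-\|p\|_2^2\in[-1,1]$. It satisfies
$$\mathbb E_{y\sim p^*}\mathrm{QSR}[y,p]=\|p^*\|_2^2-\|p-p^*\|_2^2.\tag{1}$$
The next lemma bounds how far an additional penalty can move a forecast.

**Lemma 1.** *Let $p^*$ be a distribution and $g$ a differentiable function. If $p$ minimizes $\|p-p^*\|_2^2+g(p)$ over all distributions, then $\|p-p^*\|_1\le\|\nabla g(p)\|_1$.*

### 2.3 Information Theory

We measure disagreement by the Le Cam divergence [7],
$$D(q,r)=\frac12\sum_x\frac{(q(x)-r(x))^2}{q(x)+r(x)}=1-2\sum_x\frac{q(x)r(x)}{q(x)+r(x)}\in[0,1],$$
with $0/0=0$. It is both Lipschitz and strictly monotone under garbling.

**Lemma 2.**

1. $|D(q,r)-D(q',r')|\le\|q-q'\|_1+\|r-r'\|_1$.
2. *Let $P$ be pairwise relevant and let $i,j,k$ be distinct. Then*
$$\mathbb E\,D(p^*_{ji},p^*_{ki})\le\mathbb E\,D\big(P_{i|j}(\cdot\mid X_j),P_{i|k}(\cdot\mid X_k)\big),$$
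*with equality if and only if $\theta_i$ is a permutation.*

Let $\mathcal D(P)$ be the right side for $(i,j,k)=(1,2,3)$. Taking $\theta_1$ constant shows that $\mathcal D(P)>0$. Both lemmas are proved in Appendix A.

## 3 Forecasts Around a Cycle: A Truth Serum for Heterogeneous Agents

For three distinct agents, define the **cycle gap** of their reports by
$$\Delta_{ijk}=p_{ij}(y_j)\,p_{jk}(y_k)\,p_{ki}(y_i)-p_{ik}(y_k)\,p_{kj}(y_j)\,p_{ji}(y_i).$$
Reordering the agents changes at most its sign.

**Lemma 3 (Cycle test).** *Let $P$ be pairwise relevant with full support. Suppose $j$ and $k$ are truthful, and agent $i$ has signal $x$ and reports her true forecasts. Then $\Delta_{ijk}=0$ almost surely if and only if $y_i=x$.*

An agent who gives a false answer must therefore either fail the test with positive probability, or falsify a forecast and lose under the scoring rule. The proof is in Appendix A.

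### 3.1 The Cycle Truth Serum

Agent 1 plays the role of the target in DPP. Agents 2 and 3 both act as experts about her, and she receives a bonus when they disagree. Further agents are attached through a chain of triangles.

---

**Mechanism 1** Cycle Truth Serum

**Require:** $n\geq3$. The *triangles* are $\{k-2,k-1,k\}$ for $3\le k\le n$.

1. Each agent $i$ reports an answer $y_i$ and a forecast $p_{ij}$ for each $j$ with $1\le|i-j|\le2$.
2. Each forecast $p_{ij}$ earns $\mathrm{QSR}[y_j,p_{ij}]$. This amount is paid to $i$ by the third member of a fixed triangle containing $i$ and $j$. Let $T_i$ be the net transfer to $i$.
3. Let $\Delta_k=\Delta_{k-2,k-1,k}$. The payments are
$$U_1=T_1-|\Delta_3|+\tfrac14D(p_{21},p_{31}),\qquad U_2=T_2-\Delta_3^2,\qquad U_i=T_i-\Delta_i^2\quad(i\ge3).$$

---

Each agent makes at most four forecasts, and two when $n=3$. The payments are continuous, and they are bounded by a constant that depends on neither $n$ nor the signal sets.

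**Theorem 1.** *For every $n\ge3$ and every pairwise relevant prior $P$ with full support, Mechanism 1 is strongly truthful:*

1. *Truth-telling is a strict equilibrium, with welfare $\mathcal D(P)/4>0$.*
2. *Every equilibrium has welfare at most $\mathcal D(P)/4$, with equality exactly at the permutation profiles.*

The proof is in Appendix B. The transfers cancel, so the welfare is the bonus less the penalties. By Lemma 1, each expert bends her forecast of agent 1 by at most $2\,\mathbb E|\Delta_3|$ on average. This raises the bonus by at most $\mathbb E|\Delta_3|$, which is what agent 1 is charged. Lemma 2 then gives the bound. At equality, agent 1 uses a permutation and every cycle gap vanishes. The vanishing gaps force everyone else to use a permutation too.

*Remark 1.* The guarantee is stable, because the report spaces are compact and the payments continuous. Fix $P$, and take $\varepsilon$-equilibria with welfare at least $\mathcal D(P)/4-\varepsilon$. As $\varepsilon\to0$, every weak limit point is an equilibrium of maximal welfare, and hence a permutation profile.

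Appendix E gives a version for continuous signals, based on the logarithmic scoring rule.

### 3.2 Three Agents Are Necessary

**Theorem 2.** *Let $n=2$, with any finite signal sets of size at least two. No answer–forecast mechanism is truthful at every pairwise relevant prior.*

The reason is that one belief about the peer's entire report can belong to different signals under different priors. The proof is in Appendix B.

## 4 Bayesian Truth Serum in a Finite Population

We now turn to homogeneous agents, each making a single forecast, exactly as in BTS.

### 4.1 Setting

A prior is **symmetric** if it is pairwise relevant, all agents have the same signal set $\mathcal X$, and all ordered pairs $(X_i,X_j)$ with $i\ne j$ have the same law. We write $q_x$ for the common posterior $P_{j|i}(\cdot\mid x)$. This class contains the priors considered in [4].

A symmetric prior is **admissible** if there is a random distribution $\omega$ on $\mathcal X$, the state, given which the signals are independent with law $\omega$. This is the setting of BTS.

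In a *one-forecast mechanism*, agent $i$ reports $(y_i,p_i)$, and the truthful report is $(x,q_x)$. In a *common permutation profile*, all agents report $(\pi(x),\pi q_x)$ for the same permutation $\pi$.

**Definition 3.** *A truthful one-forecast mechanism is **quasi-focal** [4] at $P$ if all common permutation profiles have the same welfare and every other equilibrium has strictly less. It is **payoff dominant** at $P$ if the same holds for each agent's expected payment.*

Payoff dominance is the stronger property, since a larger total need not benefit everyone. In source-DPP, for example, the expert earns more when the other two agents give constant answers than under truth-telling.

Our mechanisms use the consistency test of [4, 11]. Let
$$M_{ij}=\mathbf 1[y_i=y_j],\qquad \kappa_{ij}=M_{ij}\|p_i-p_j\|_2^2,\qquad \lambda_{ij}=M_{ij}\|p_i-p_j\|_1 .$$
Note that $\kappa_{ij}\le\lambda_{ij}$, and that the two vanish together.

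### 4.2 An Anonymous Mechanism

A mechanism is *anonymous* if each agent's payment is the same function of her own report and the multiset of the other reports. BTS is anonymous. It pays the Shannon information that one signal carries about the state, given another signal [5]. It needs an infinite population because it takes the logarithm of $\omega$.

The $\chi^2$ analogue of this information is
$$\chi^2(P)=\mathbb E\sum_z\frac{(\omega(z)-q_{X_1}(z))^2}{q_{X_1}(z)}=\mathbb E\sum_z\frac{\omega(z)^2}{q_{X_1}(z)}-1 .$$
It is quadratic in $\omega$, so two answers and a third agent's forecast estimate it without bias.

---

**Mechanism 2** Anonymous Finite Truth Serum

**Require:** $n\ge4$.

1. Each agent $i$ reports $(y_i,p_i)$.
2. Let $\rho(p,p')=\sum_{z:\,p(z)>0}\big(1-p'(z)/p(z)\big)_+$.
3. Agent $i$ is paid the average, over ordered triples $(j,k,l)$ of distinct other agents, of
$$\mathrm{QSR}[y_j,p_i]-\kappa_{ij}-\mathrm{QSR}[y_k,p_j]+\frac{M_{kl}}{p_j(y_k)}-1-M_{jk}\,\rho(p_j,p_k).$$
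The fraction is taken to be $0$ when $p_j(y_k)=0$.

---

Radanovic and Faltings [10] also divide an agreement indicator by a forecast, and pay the result to one of the agreeing agents. Here the forecast comes from a third agent, and the result is paid to a fourth.

**Theorem 3.** *For every $n\ge4$ and every admissible prior $P$, Mechanism 2 is quasi-focal. Under truth-telling each agent earns $\chi^2(P)>0$ in expectation.*

Asymmetric play does not help, because it can only lower the chance that two agents agree, compared with everyone using the average strategy. The proof is in Appendix C. As in BTS, the payments are not uniformly bounded.

### 4.3 Making Every Agent Prefer the Truth

With assigned roles we can drop conditional independence, bound the payments, and obtain payoff dominance.

---

**Mechanism 3** Paired Truth Serum

**Require:** $n\ge4$. The *partners* are $1'=2$, $2'=1$, $3'=4$, and $i'=3$ for $i\ge4$. The *targets* are $t(1)=t(2)=3$, and $t(i)=1$ for $i\geq3$.

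1. Each agent $i$ reports $(y_i,p_i)$.
2. Let $L_i$ be the sum of $\lambda_{jk}$ over the unordered pairs in $\{1,2,3,4\}\setminus\{i\}$.
3. With $t=t(i)$, agent $i$ is paid
$$U_i=\mathrm{QSR}[y_t,p_i]-\tfrac12\kappa_{ii'}+\tfrac12\mathrm{QSR}[y_t,p_{t'}]-\tfrac32\mathrm{QSR}[y_t,p_{i'}]+D(p_t,p_{t'})-2L_i .$$

---

**Theorem 4.** *Let $P$ be any symmetric prior.*

1. *For $n\ge4$, Mechanism 3 is payoff dominant. Under truth-telling each agent earns $\mathcal D(P)>0$ in expectation.*
2. *For $n=3$, the bounded, detail-free variant (9) in Appendix D is quasi-focal.*

On the class of all symmetric priors, both the third agent and the assigned roles are needed.

**Proposition 1.** *Let the signals be binary. For $n=2$, no one-forecast mechanism is quasi-focal at every symmetric prior. For $n\ge4$, no anonymous one is.*

Both results are proved in Appendix D. The proposition uses negatively correlated priors, which are not admissible.

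## 5 Conclusion

The two questions of the Bayesian Truth Serum support strong truthfulness without a large or homogeneous population. For heterogeneous agents, three are necessary and sufficient. For homogeneous agents, four suffice for an anonymous mechanism, and four suffice to make every agent prefer truth-telling.

Two questions remain open. We do not know whether an anonymous mechanism can be quasi-focal on admissible priors with fewer than four agents. We also do not know whether answers and forecasts can give payoff dominance to heterogeneous agents.

## A Proofs of Lemmas 1–3

We first show that the ratio of two peers' posteriors identifies a signal.

**Lemma 4.** *Let $P$ be pairwise relevant, let $i,j,k$ be distinct, and let $x,x'\in\mathcal X_i$. If*
$$\frac{P_{i|j}(x\mid b)}{P_{i|k}(x\mid c)}=\frac{P_{i|j}(x'\mid b)}{P_{i|k}(x'\mid c)}\quad\text{for all }b\in\mathcal X_j,\ c\in\mathcal X_k,\tag{2}$$
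*then $x=x'$.*

*Proof.* By Bayes' rule, (2) says that $P_{j|i}(b\mid x)P_{k|i}(c\mid x')=P_{j|i}(b\mid x')P_{k|i}(c\mid x)$. Summing over $c$ gives $P_{j|i}(\cdot\mid x)=P_{j|i}(\cdot\mid x')$. ∎

*Proof (Lemma 1).* Let $h=\nabla g(p)/2$. The first-order conditions give a number $\nu$ such that
$$p(y)-p^*(y)+h(y)+\nu\ge0\quad\text{for all }y,$$
with equality when $p(y)>0$. If $\nu\ge0$, the equality gives $(p(y)-p^*(y))_+\le|h(y)|$. If $\nu<0$, the inequality gives $(p^*(y)-p(y))_+\le|h(y)|$. In either case, summing over $y$ gives $\frac12\|p-p^*\|_1\le\|h\|_1$. ∎

*Proof (Lemma 2).* The function $uv/(u+v)$ is nondecreasing and 1-Lipschitz in $u\ge0$. Hence
$$D(q',r)-D(q,r)\le2\sum_x(q(x)-q'(x))_+=\|q-q'\|_1.$$
Part 1 follows by symmetry.

For part 2, take positive distributions $q,r$ and a channel $\theta$. Put $m=q+r$ and $s=(q-r)/m$, so that $D(q,r)=\frac12\sum_xm(x)s(x)^2$. The corresponding ratio $\hat s(y)$ for $(\theta q,\theta r)$ is the mean of $s(x)$ under the weights $m(x)\theta(y\mid x)$. Therefore
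$$D(q,r)-D(\theta q,\theta r)=\frac12\sum_{x,y}m(x)\,\theta(y\mid x)\,\big(s(x)-\hat s(y)\big)^2 .\tag{3}$$
This is nonnegative. It vanishes exactly when any two signals that share an answer have the same ratio $q/r$.

Apply (3) with $\theta=\theta_i$, $q=P_{i|j}(\cdot\mid b)$ and $r=P_{i|k}(\cdot\mid c)$. Every pair $(b,c)$ has positive probability. So equality holds in expectation exactly when (2) holds for all $x,x'$ that share an answer. By Lemma 4, this happens exactly when $\theta_i$ is a permutation. ∎

*Proof (Lemma 3).* If the peers have signals $b,c$ and agent $i$ answers $y$, the gap is
$$P_{j|i}(b\mid x)P_{k|j}(c\mid b)P_{i|k}(y\mid c)-P_{k|i}(c\mid x)P_{j|k}(b\mid c)P_{i|j}(y\mid b).$$
For $y=x$, both products equal
$$\frac{P_{ij}(x,b)\,P_{jk}(b,c)\,P_{ik}(x,c)}{P_i(x)\,P_j(b)\,P_k(c)},$$
where subscripts denote marginals. So the gap is zero. If it also vanishes almost surely for $y=x'$, then by full support it vanishes for all $b,c$. Comparing the two equations gives (2), so $x'=x$. ∎

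## B Proofs in Sect. 3

### B.1 Proof of Theorem 1

**Truthfulness.** Suppose the other agents are truthful. Agent $i$'s report affects her payment only through her own scores and her cycle penalty. By (1), her true forecasts uniquely maximize the expected scores. The penalty is nonnegative. Given the true forecasts, Lemma 3 shows that its expectation is zero exactly when her answer is true. So the truthful report is her unique best response.

Since $\sum_iT_i=0$,
$$\sum_iU_i=\tfrac14D(p_{21},p_{31})-|\Delta_3|-\Delta_3^2-\sum_{k=3}^n\Delta_k^2.\tag{4}$$
Under truth-telling, the expectation is $\mathcal D(P)/4$. The payments are invariant under relabeling each $\mathcal X_i$, so every permutation profile is an equilibrium with the same welfare.

**The welfare bound.** Fix an equilibrium and an agent $i\ge2$. Let $\Delta$ be the gap in her payment. With her signal and the rest of her report held fixed, each of her forecasts $p_{ij}$ minimizes
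$$\|p-p^*_{ij}\|_2^2+g(p),$$
where $g(p)$ is her expectation of $\Delta^2$ when she reports $p_{ij}=p$.

For each realization of the other reports, $\Delta$ is affine in $p$. It involves at most the one coordinate $p(Y_j)$, with a coefficient in $[-1,1]$. So $\|\nabla g\|_1$ is at most twice her expectation of $|\Delta|$. Lemma 1 gives
$$\|p_{ij}-p^*_{ij}\|_1\le2\,\mathbb E\big[|\Delta|\ \big|\ X_i,R_i\big]\quad\text{almost surely.}\tag{5}$$
Applying (5) to $p_{21}$ and $p_{31}$, Lemma 2(1) yields
$$\mathbb E\,D(p_{21},p_{31})\le\mathbb E\,D(p^*_{21},p^*_{31})+4\,\mathbb E|\Delta_3|.$$
Substituting in (4) and using Lemma 2(2),
$$\mathbb E\sum_iU_i\le\tfrac14\,\mathbb E\,D(p^*_{21},p^*_{31})-\sum_{k=3}^n\mathbb E\Delta_k^2\le\tfrac14\mathcal D(P).\tag{6}$$

**The equality case.** Suppose the welfare is $\mathcal D(P)/4$. By (6) and Lemma 2(2), $\theta_1$ is a permutation and every $\Delta_k$ vanishes almost surely. By (5), all forecasts of the agents $i\geq2$ are honest.

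Call an answer of an agent *used* if she gives it with positive probability. Full support has two consequences. First, honest forecasts are positive on all used answers. Second, the joint law of the pairs $(X_i,R_i)$ has the same null sets as the product of its marginals. So in the equations $\Delta_k=0$ we may vary one agent's signal and report while holding the others fixed.

*Step 1: agent 1's forecasts are positive on used answers.* Fix her signal and report, outside a null set. For all used $y_2,y_3$, and any signals that produce them,
$$p_{12}(y_2)\,p^*_{23}(y_3)\,p^*_{31}(y_1)=p_{13}(y_3)\,p^*_{32}(y_2)\,p^*_{21}(y_1).\tag{7}$$
The starred factors are positive. So either $p_{12}$ and $p_{13}$ are both positive on all used answers, or both vanish on all used answers.

In the second case her penalty is zero, and $p_{1j}$ and $p^*_{1j}$ have disjoint supports for $j=2,3$. By (1), switching to honest forecasts raises her expected scores by strictly more than $\|p^*_{12}\|_2^2+\|p^*_{13}\|_2^2$. Her expected penalty after the switch is at most
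$$\mathbb E\big[p^*_{12}(Y_2)+p^*_{13}(Y_3)\mid X_1\big]=\|p^*_{12}\|_2^2+\|p^*_{13}\|_2^2 .$$
The switch is strictly profitable, so the second case does not occur.

*Step 2: every $\theta_j$ is a permutation.* Let $\{i,j,k\}$ be a triangle in which $\theta_i$ is a permutation and $j\ge2$. Suppose signals $x,x'$ of agent $j$ share an answer $y$. The vanishing gap says that
$$\frac{p^*_{ji}(y_i)}{p^*_{jk}(y_k)}=\frac{p_{ij}(y)\,p_{ki}(y_i)}{p_{ik}(y_k)\,p_{kj}(y)} .$$
The right side is the same whether $j$'s signal is $x$ or $x'$. Hence, for all used $y_i,y_k$,
$$\frac{\Pr[Y_i=y_i\mid X_j=x]}{\Pr[Y_i=y_i\mid X_j=x']}=\frac{\Pr[Y_k=y_k\mid X_j=x]}{\Pr[Y_k=y_k\mid X_j=x']} .$$
Hold $y_k$ fixed and vary $y_i$. The two conditional laws of $Y_i$ are proportional, and so they are equal. Since $\theta_i$ is a permutation, $P_{i|j}(\cdot\mid x)=P_{i|j}(\cdot\mid x')$, which gives $x=x'$. Thus $\theta_j$ is a permutation. Starting from agent 1, induction along the triangles covers all agents.

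*Step 3: agent 1's forecasts are honest.* All answers are now relabeled signals. By Lemma 3, equation (7) also holds with $p^*_{12},p^*_{13}$ in place of $p_{12},p_{13}$. Hence $p_{12}(y_2)/p^*_{12}(y_2)=p_{13}(y_3)/p^*_{13}(y_3)$ for all $y_2,y_3$. Both ratios are constant, and the constant is 1 because forecasts sum to 1.

So the equilibrium is a permutation profile. ∎

### B.2 Proof of Theorem 2

Take a pairwise relevant prior $P$, viewed as a positive matrix with no two rows and no two columns proportional. Fix distinct signals $a,a'$ of agent 1, and define a prior
$$P'(x,b)\ \propto\ P(x,b)\,\frac{P(a,b)}{P(a',b)} .$$
This only rescales the columns. So $P'$ is pairwise relevant, and $P'_{1|2}=P_{1|2}$. In particular, agent 2's truthful report is the same function of her signal under both priors. Moreover, $P'_{2|1}(\cdot\mid a')=P_{2|1}(\cdot\mid a)$.

Agent 1 therefore faces the same distribution of reports at signal $a$ under $P$ as at signal $a'$ under $P'$. Truthfulness would require her unique best response to have both answer $a$ and answer $a'$. ∎

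## C Proofs in Sect. 4.2

The following lemma serves all the mechanisms of Sect. 4. The fact that best responses average forecasts in this way also underlies the analysis in [4].

**Lemma 5.** *Let $P$ be symmetric. Suppose the part of $U_i$ that depends on $R_i$ is $\mathrm{QSR}[y_t,p_i]-w\kappa_{ij}$, where $w>0$ and the peers $t,j\ne i$ are fixed or drawn independently of the signals and reports. Let $p_i^*$ be the law of $Y_t$ given $X_i$.*

1. *If these peers report $(\pi(x),\pi q_x)$ at every signal $x$, then doing the same is $i$'s unique best response.*
2. *Against any strategies, every best response satisfies*
$$p_i^*-p_i=w\,\mathbb E\big[M_{ij}(p_i-p_j)\mid X_i,R_i\big].$$
*Consequently, $\mathbb E\|p_i-p_i^*\|_1\le w\,\mathbb E\lambda_{ij}$ and $\mathbb E\|p_i-p_i^*\|_2^2\le w^2\,\mathbb E\kappa_{ij}$.*

*Proof.* For part 1 we may take $\pi$ to be the identity. At signal $x$, the forecast $q_x$ uniquely maximizes the expected score. With this forecast, answer $z$ has expected penalty $w\,q_x(z)\|q_x-q_z\|_2^2$. This is zero only for $z=x$.

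For part 2, fix the signal and the answer. By (1), the forecast minimizes $\|p-p_i^*\|_2^2+w\,\mathbb E[M_{ij}\|p-p_j\|_2^2]$, where expectations are conditional on the signal. The unique unconstrained minimizer is
$$p=\frac{p_i^*+w\,\mathbb E[M_{ij}p_j]}{1+w\,\mathbb E M_{ij}}.$$
This is a distribution, so it is the best forecast. Rearranging gives the identity, and Jensen's inequality gives the two bounds. ∎

### Proof of Theorem 3

**Truthfulness.** This is Lemma 5(1), with $w=1$ and $t=j$ a uniformly random peer.

**The welfare bound.** The quadratic scores cancel in $\sum_iU_i$. For each $j$, let $(k,l)$ be a uniformly random ordered pair of distinct agents other than $j$. The welfare is then $\sum_jW_j$, where
$$W_j=\mathbb E\left[\frac{M_{kl}}{p_j(Y_k)}-1-M_{jk}\,\rho(p_j,p_k)-\kappa_{jk}\right].$$
In a common permutation profile the last two terms vanish, and $W_j=\chi^2(P)$. This is positive, since otherwise every $q_x$ would equal the state on the event $\omega(x)>0$, and any two such events overlap by full support of the pair law. By symmetry, each agent earns $\chi^2(P)$.

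Now fix an equilibrium and an agent $j$. Condition on $X_j=x$ and on her report, whose forecast is $p$. Put
$$\bar\theta=\frac1{n-1}\sum_{k\ne j}\theta_k,\qquad p^*=\bar\theta q_x,\qquad c(z)=\Pr[Y_k=Y_l=z\mid X_j=x]\le p^*(z).$$
Below, sums over $z$ run over the support of $p^*$. The formula in the proof of Lemma 5 gives $p\ge p^*/2$, so $p$ is positive there.

*Step 1: the $\rho$ term pays for the distortion.* By Lemma 5(2),
$$\frac{c(z)}{p(z)}-\frac{c(z)}{p^*(z)}=\frac{c(z)}{p^*(z)}\cdot\frac{p^*(z)-p(z)}{p(z)}\le\mathbb E\left[M_{jk}\Big(1-\frac{p_k(z)}{p(z)}\Big)_+\ \Big|\ X_j,R_j\right].$$
Summing over $z$,
$$\mathbb E\left[\frac{M_{kl}}{p(Y_k)}-M_{jk}\,\rho(p,p_k)\ \Big|\ X_j,R_j\right]\le\sum_z\frac{c(z)}{p^*(z)} .$$

*Step 2: asymmetry lowers agreement.* Given $\omega$, the other agents' answers have laws $\theta_k\omega$ and are independent of one another and of $X_j$. For real numbers $a_k$, the average of $a_ka_l$ over $k\ne l$ is at most the square of the average of the $a_k$. Hence
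$$c(z)\le\mathbb E\big[(\bar\theta\omega)(z)^2\mid X_j=x\big].$$

*Step 3: garbling lowers the information.* By Cauchy–Schwarz, for every $z$,
$$\frac{(\bar\theta\omega)(z)^2}{(\bar\theta q_x)(z)}\le\sum_s\bar\theta(z\mid s)\,\frac{\omega(s)^2}{q_x(s)} .\tag{8}$$
Summing over $z$ and combining the three steps gives
$$W_j\le\chi^2(P)-\mathbb E\kappa_{jk}.$$

**The equality case.** Suppose the welfare is $n\chi^2(P)$. Then every $\kappa_{jk}$ vanishes almost surely, so $p_j=p_j^*$ by Lemma 5(2). Also, for every $j$ and $x$, (8) is tight for almost every $\omega$ with $\omega(x)>0$.

Suppose $s$ and $s'$ share an answer under $\bar\theta$. Tightness gives $\omega(s)/q_x(s)=\omega(s')/q_x(s')$ almost surely on the event $\omega(x)>0$. Taking $x=s'$ shows that $\omega(s')>0$ implies $\omega(s)>0$. Taking $x=s$ then shows that $\omega(s')=\gamma\,\omega(s)$ almost surely, where $\gamma=q_s(s')/q_s(s)$. Since $q_s=\mathbb E[\omega(s)\,\omega]/\mathbb E[\omega(s)]$, we get $q_s=q_{s'}$, and so $s=s'$.

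Thus $\bar\theta$ is a permutation. An average of stochastic matrices is a permutation matrix only if all of them equal it. So all agents other than $j$ use the same permutation. This holds for every $j$, and $n\geq 4$, so all agents use one permutation $\pi$. Their forecasts are $p_j^*=\pi q_{X_j}$, as required. ∎

## D Proofs in Sect. 4.3

We use two observations about symmetric priors. First, by (1), for $j\ne t$,
$$\mathbb E\,\mathrm{QSR}[Y_t,p_j]=C_t-\mathbb E\|p_j-\theta_tq_{X_j}\|_2^2,$$
where $C_t=\mathbb E\|\theta_tq_{X_j}\|_2^2$ does not depend on $j$.

The second is a *propagation rule*. Suppose agents $j$ and $k$ both forecast $\pi q_x$ at every signal $x$, that $\lambda_{jk}=0$ almost surely, and that $\theta_j=\pi$. Then $\theta_k=\pi$. Indeed, suppose $k$ sometimes answers $\pi(x)$ at signal $x'$. With positive probability $X_j=x$ as well. Then the answers match, so $\pi q_x=\pi q_{x'}$ and $x=x'$.

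### D.1 Proof of Theorem 4

**Part 1.** The agents $i,i',t,t'$ are distinct, so only the first two terms of $U_i$ depend on $R_i$. Lemma 5 applies with $w=\frac12$ and gives truthfulness. The coefficients of the three scores sum to zero, so every common permutation profile pays each agent $\mathcal D(P)$.

Fix an equilibrium and an agent $i$. Put
$$e_j=\mathbb E\|p_j-p_j^*\|_2^2,\qquad d=\mathbb E\|p_{t'}-\theta_tq_{X_{t'}}\|_2^2.$$
Agents $i$ and $i'$ both have target $t$. By the first observation,
$$\mathbb EU_i=-e_i-\tfrac12d+\tfrac32e_{i'}-\tfrac12\mathbb E\kappa_{ii'}+\mathbb E\,D(p_t,p_{t'})-2\,\mathbb EL_i .$$
We bound the two positive terms using Lemma 5(2).

- If $i\le4$, the partner of $i'$ is $i$, so $\frac32e_{i'}\le\frac38\mathbb E\kappa_{ii'}$. If $i\ge5$, then $\frac32e_{i'}\le\frac38\mathbb E\kappa_{34}\le\frac38\mathbb EL_i$.
- Agents $t$ and $t'$ are each other's partners. By Lemma 2(1), $\mathbb E\,D(p_t,p_{t'})\le\mathbb E\,D(p^*_t,p^*_{t'})+\mathbb E\lambda_{tt'}$, and $\lambda_{tt'}\le L_i$.

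Therefore
$$\mathbb EU_i\le\mathbb E\,D(p^*_t,p^*_{t'})-\tfrac12d-\tfrac18\mathbb E\kappa_{ii'}-\tfrac12\mathbb EL_i .$$
Agents $t$ and $t'$ have a common target $s\in\{1,3\}$. By Lemma 2(2), $\mathbb EU_i\le\mathcal D(P)$.

Suppose equality holds for this one agent $i$. Then $\theta_s$ is a permutation $\pi$, and $d$, $\kappa_{ii'}$ and $L_i$ vanish. In particular,
$$\lambda_{12}=\lambda_{34}=\lambda_{i't}=0\quad\text{almost surely.}$$
By Lemma 5(2), $p_j=p_j^*$ for $j\le4$. So $t$ and $t'$ forecast $\pi q_x$ at signal $x$. Since $d=0$, we have $\theta_tq_x=\pi q_x$ for all $x$. The other two agents in $\{1,2,3,4\}$ have target $t$, so they also forecast $\pi q_x$.

The pairs $\{1,2\}$, $\{3,4\}$ and $\{i',t\}$ connect these four agents. By the propagation rule, all four use $\pi$. Each remaining agent has target 1 and partner 3, so by Lemma 5(1) she also reports $(\pi(x),\pi q_x)$. The equilibrium is a common permutation profile.

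**Part 2.** For three agents, use the payments
$$\begin{aligned}
U_1&=\mathrm{QSR}[y_2,p_1]-\tfrac12\kappa_{12}+D(p_2,p_3)+\mathrm{QSR}[y_2,p_3],\\
U_2&=\mathrm{QSR}[y_1,p_2]-\tfrac12\kappa_{12}-\mathrm{QSR}[y_1,p_3]-\lambda_{13},\\
U_3&=\mathrm{QSR}[y_1,p_3]-\tfrac12\kappa_{13}-\mathrm{QSR}[y_1,p_2]-2\,\mathrm{QSR}[y_2,p_1]-\lambda_{12}.
\end{aligned}\tag{9}$$
In each line, only the first two terms depend on the agent's own report. So Lemma 5 applies with $w=\frac12$, and the mechanism is truthful. The total payment is
$$D(p_2,p_3)+\mathrm{QSR}[y_2,p_3]-\mathrm{QSR}[y_2,p_1]-\lambda_{12}-\lambda_{13}-\kappa_{12}-\tfrac12\kappa_{13}.$$
Its expectation is $\mathcal D(P)$ in every common permutation profile.

Fix an equilibrium, and let $d=\mathbb E\|p_3-\theta_2q_{X_3}\|_2^2$. The difference of the two scores has expectation $e_1-d\le\frac14\mathbb E\kappa_{12}-d$. Replacing $p_2,p_3$ by $p_2^*,p_3^*$ changes $\mathbb E\,D$ by at most $\frac12\mathbb E[\lambda_{12}+\lambda_{13}]$. So the welfare is at most
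$$\mathbb E\,D(p_2^*,p_3^*)-d-\tfrac12\mathbb E[\lambda_{12}+\lambda_{13}]\le\mathcal D(P).$$
At equality, $\theta_1$ is a permutation $\pi$, and $d$, $\lambda_{12}$ and $\lambda_{13}$ vanish. As in Part 1, all three agents then forecast $\pi q_x$. The propagation rule gives $\theta_2=\theta_3=\pi$. ∎

### D.2 Proof of Proposition 1

Let $n=2$. Let $P$ and $P'$ be the priors on two uniform bits that agree with probability $0.6$ and $0.4$ respectively. Let $W$ and $W'$ be their truthful welfares. Under $P$, let agent 2 flip her signal, so that the pair has law $P'$, and let both agents then report truthfully for $P'$. This is an equilibrium with welfare $W'$, and it is not a common permutation profile. A quasi-focal mechanism therefore has $W'<W$. Exchanging the priors gives $W<W'$, a contradiction.

Let $n\ge4$. Give signal 1 to a uniformly random pair of agents and signal 0 to the rest. This prior is symmetric, with $q_1(1)=1/(n-1)$ and $q_0(1)=2/(n-1)$. Under truth-telling, an agent's signal determines the multiset of the other reports.

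Now let agents 1 and 2 always report $(1,q_1)$, and let the rest always report $(0,q_0)$. Each agent faces the same multiset as a truthful agent making her report. In an anonymous truthful mechanism, this uninformative profile is therefore an equilibrium with the truthful welfare. ∎

## E General Measure Spaces

### E.1 Setting

Let $n=3$, and let each $\mathcal X_i$ be a standard Borel space with a $\sigma$-finite reference measure. We assume the following about the prior.

- It has a positive density, whose one- and two-agent marginal densities are finite everywhere. Posterior densities $P_{j|i}$ are ratios of these marginals.
- For $i\neq j$, distinct signals of $i$ give distinct posterior distributions of $X_j$.
- Each $\log P_{j|i}(X_j\mid X_i)$ is integrable.

A forecast is a positive probability density. Agent $i$'s *type* $\tau_i$ is her signal together with her private random seed. Her answer is measurable in $\tau_i$, and $p_{ij}(y)$ is jointly measurable in $(\tau_i,y)$. We consider profiles whose log scores are integrable, and deviations that keep the deviator's own log scores integrable.

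We change Mechanism 1 in two ways. The score $\mathrm{QSR}[y,p]$ becomes $\log p(y)$. The gap $\Delta_3$ becomes $\delta=\tanh(\ell/2)$, where
$$\ell=\log\frac{p_{31}(y_1)}{p_{21}(y_1)}+\log\frac{p_{12}(y_2)}{p_{32}(y_2)}+\log\frac{p_{23}(y_3)}{p_{13}(y_3)} .$$
Each summand is a difference of two log scores on one agent's answer, like the target's payment in DPP. The cycle test says that the three differences sum to zero.

The divergence $D$ and the norm $\|\cdot\|_1$ are computed from densities with respect to any common dominating measure. Lemma 2(1) and identity (3) hold with integrals in place of sums. Lemma 4 holds with "for almost all $b,c$" in (2), by the same proof.

### E.2 Theorem 1 on General Measure Spaces

**Theorem 5.** *Under these assumptions, the modified single-round mechanism has the following properties.*

1. *Truth-telling is an equilibrium. Any unilateral deviation that changes the answer or a forecast distribution with positive probability is strictly worse.*
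2. *Every equilibrium has welfare at most the truthful welfare $\mathcal D(P)/4$. Equality requires each $X_i$ to be almost surely a function of $Y_i$.*

As in [13], invertible strategies take the place of permutations.

*Proof.* **Truthfulness.** The log score is strictly proper, and $\delta$ vanishes exactly when the cycle gap does. The proofs of Lemma 3 and of truthfulness in Theorem 1 therefore apply with densities.

**The welfare bound.** We prove (5) for $p=p_{21}$. The same argument applies to $p_{31}$. Fix a measurable set $E\subseteq\mathcal X_1$ and a measurable sign $\sigma(\tau_2)\in\{-1,1\}$. Put $h=\mathbf 1_E-p(E)$. For $0<\varepsilon\le\frac12$, the function $p\,(1+\varepsilon\sigma h)$ is a valid forecast.

Switching to it adds $\log(1+\varepsilon\sigma h(Y_1))$ to agent 2's score and shifts $\ell$ by the same amount, up to sign. Her penalty is $\varphi(\ell)=\tanh^2(\ell/2)$. It satisfies $|\varphi'(\ell)|\le|\delta|$, and $\varphi''$ is bounded. So her expected gain is
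$$\varepsilon\,\mathbb E\big[\sigma\,h(Y_1)\,(1\pm\varphi'(\ell))\big]+O(\varepsilon^2).$$
In equilibrium this is nonpositive for every $\sigma$ and $\varepsilon$. Hence $\mathbb E[h(Y_1)(1\pm\varphi'(\ell))\mid\tau_2]=0$ almost surely. Since $\mathbb E[h(Y_1)\mid\tau_2]=p^*_{21}(E)-p(E)$ and $|h|\le1$,
$$|p^*_{21}(E)-p(E)|\le\mathbb E\big[|\delta|\mid\tau_2\big].$$
Taking the supremum over a countable algebra that generates the Borel sets gives (5), with $\delta$ in place of $\Delta$. Inequality (6) follows as before.

**The equality case.** At equality, $\delta=0$ almost surely, so $p_{21}$ and $p_{31}$ are honest. Also, (3) vanishes for almost every pair $(b,c)$ of signals of agents 2 and 3.

For such a pair, the measure $m$ in (3) has the same null sets as the law of $X_1$. So the ratio $P_{1|2}(X_1\mid b)/P_{1|3}(X_1\mid c)$ is almost surely a function of $Y_1$. Draw $X_1,X_1'$ independently from the conditional law of agent 1's signal given $Y_1$. By Fubini's theorem, they almost surely satisfy (2) for almost all $b,c$. By Lemma 4, $X_1=X_1'$. So the conditional law is almost surely a point mass, and $X_1=\psi(Y_1)$ for a measurable $\psi$.

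Next, draw $\tau_2,\tau_2'$ independently from the conditional law of agent 2's type given $Y_2$. Draw $\tau_1$ and $\tau_3$ from their marginals, independently of these and of each other. The prior has the same null sets as the product of its marginals, so $\ell=0$ almost surely with either $\tau_2$ or $\tau'_2$. Subtracting the two equations gives
$$\frac{p_{21}(Y_1)}{p'_{21}(Y_1)}=\frac{p_{23}(Y_3)}{p'_{23}(Y_3)} .$$
Given $(\tau_2,\tau_2')$, the two sides are independent, and so they are almost surely constant.

The honest forecasts $p_{21}$ and $p_{21}'$ have the same null sets as the law of $Y_1$. They are thus proportional as measures, and hence equal. Their images under $\psi$ are $P_{1|2}(\cdot\mid X_2)$ and $P_{1|2}(\cdot\mid X_2')$. Therefore $X_2=X_2'$ almost surely, and $X_2$ is a function of $Y_2$. Exchanging agents 2 and 3 gives the same conclusion for $X_3$. ∎
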